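\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[The Hawkes population transform]{Markovian Hawkes populations: An elementary derivation of the joint transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a population fed by a multivariate Hawkes process with exponential decay, exponential sojourn times, and non-negative intensity jumps of finite mean.
Karim, Laeven and Mandjes expressed the joint transform of the population and the intensity through a system of ordinary differential equations.
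We give a short, self-contained proof of their theorem.
Once the initial population is factored out, the transform is multiplicative in the deterministic part of the intensity.
It is therefore the $m$-th power of the transform in which that part is divided by $m$, and for large $m$ the latter is found by conditioning on the first arrival.
The proof uses no partial differential equation, martingale or cluster representation, and it constructs the solution of the differential equations along the way.

\smallskip

\noindent
\textsc{Keywords.} Hawkes processes $\circ$ infinite-server queues $\circ$ joint transform $\circ$ superposition
\end{abstract}

\maketitle

\section{Introduction}

Infections, defaults and visits to a website have in common that each occurrence makes further occurrences more likely.
Multivariate Hawkes processes (\cite{H71}) model this by letting every event raise the arrival intensities of the components.
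If each event also brings in an individual who stays for a random time, one obtains a population process, or infinite-server queue (\cite{DP18,KSBM18}).

For exponential decay and exponential sojourn times, Karim, Laeven and Mandjes \cite[Theorem~1]{KLM25} identified the joint transform of the population and the intensity, from an arbitrary initial state.
This characterization is the basis of their analysis of moments.
Three methods are in use for proving results of this type.

The first works with the \textit{forward equation}.
In \cite{KLM25}, as in the univariate case \cite{KSBM18}, one derives an equation for the joint density, transforms it twice, and solves the resulting partial differential equation by characteristics.
The use of a density calls for some care, as the law of the intensity has an atom, due to the event that nobody arrives.

The second is the \textit{martingale method} for affine processes (\cite{DPS00,EGG10,DZ11,B16}).
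One postulates an exponential-affine expression, and shows that the associated ordinary differential equations (ODEs) have a global solution that stays in the domain of the transform; see \cite{FY26} for a recent instance of this step in a related model.
One then identifies the compensators of arrivals and departures, applies It\^o's or Dynkin's formula, and passes from a local martingale to a true one.
The computation is short once these tools are in place.

The third starts from the \textit{cluster representation} of Hawkes and Oakes \cite{HO74}.
The process is identified with a Poisson collection of independent family trees, after which one sums over the number and the epochs of the immigrants and of the children of an individual (\cite{KSBM18,ER19,KLM21,VSS25}).

\vspace{2mm}

\noindent\textit{Contributions.}
We prove \cite[Theorem~1]{KLM25} in full, using only the rule by which the next arrival is drawn.
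We assume that the intensity jumps have finite means, which is implied by the stability condition imposed in \cite{KLM25}.
The idea is to regard the transform as a function $V(\bm f)$ of the deterministic part $\bm f$ of the intensity.
Merging two independent processes shows that $V(\bm f+\bm f')=V(\bm f)V(\bm f')$.
Conditioning on the first arrival shows that $V(\varepsilon\bm f)=1-\varepsilon L(\bm f)+o(\varepsilon)$ for a linear functional $L$.
Hence
\[
    V(\bm f)=\lim_{m\to\infty}V(\bm f/m)^m=e^{-L(\bm f)}.
\]
When $\bm f$ is the effect of a single jump, this identity is the system of ODEs.
When $\bm f$ is the effect of the initial intensity and the base rates, it is the formula for the transform.

The gain over the three methods above is that none of their supporting theory is needed.
There is no density for the intensity, no stochastic calculus and no family tree.
Nothing has to be guessed, and no existence or invariance theorem for ODEs is invoked, because the solution appears as a visibly non-negative integral.
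Beyond elementary calculus and conditioning, we use bounded convergence once and Gr\"onwall's inequality once.

The ingredients have precedents.
The superposition property is well known: it is recorded, along with the division of the base rate into equal parts, in \cite[Section~2.1]{VSS25}, and it is used for limit theorems in \cite{GZ18}.
Inferring an exponential form from additivity is classical for continuous-state branching processes (\cite{KW71}).
Identities of the form $V=e^{-L}$ go back to \cite{HO74}.
The versions closest to ours are those of \cite{ER19,VSS25}, where the excitation function is also treated as a time-dependent base rate, and those of \cite{KSBM18,KLM21}, which include random jumps and departures.
These works derive the identity from the cluster representation.
What we add is its direct derivation from superposition and one arrival, and the resulting proof of the theorem.

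\vspace{2mm}

\noindent\textit{Organization.}
Section~\ref{sec:model} describes the model.
Section~\ref{sec:transform} states the theorem and the two auxiliary results from which it follows, and Section~\ref{sec:conclusion} concludes.
The complete proof is in Appendix~\ref{app:proofs}.

\section{Hawkes Populations with General Input}\label{sec:model}

In this section we define the model of \cite{KLM25}, leaving the deterministic part of the intensity free.
Let $[d]:=\{1,\dots,d\}$, and write $\|\bm x\|:=x_1+\dots+x_d$ for $\bm x\in\rr_+^d$.
For each $j\in[d]$ we are given a base rate $\overline\lambda_j\geqslant0$, a decay rate $\alpha_j\geqslant0$, a departure rate $\mu_j\geqslant0$, and a random vector $\bm B_j=(B_{1j},\dots,B_{dj})^\top$ in $\rr_+^d$, whose entries may be dependent.
We set $\beta_j(\bm s):=\ee[e^{-\bm s^\top\bm B_j}]$ for $\bm s\in\rr_+^d$.

\begin{assumption}\label{ass}
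For all $i,j\in[d]$, we have $\ee[B_{ij}]<\infty$.
\end{assumption}

Fix a starting time $t_0\geqslant0$.
An \textit{input} is a bounded Borel function $\bm f:[t_0,\infty)\to\rr_+^d$.
An example is the effect of a jump of size $\bm b\in\rr_+^d$ at time $u$,
\[
    \bm h_{u,\bm b}(v):=\big(b_i\,e^{-\alpha_i(v-u)}\,\ind_{\{v\geqslant u\}}\big)_{i\in[d]}.
\]

\begin{definition}\label{def:hawkes}
The \textit{Hawkes process with input $\bm f$} is a sequence of arrivals, with epochs $T_1<T_2<\cdots$ after $T_0:=t_0$, components $J_k\in[d]$, marks $\bm M_k\in\rr_+^d$, and intensity
\begin{equation}\label{eq:intensity}
    \bm\lambda(v)=\bm f(v)+\sum_{k\geqslant1}\bm h_{T_k,\bm M_k}(v).
\end{equation}
It is generated as follows.
Given the first $n\geqslant0$ arrivals, put $\bm\ell:=\bm f+\sum_{k=1}^n\bm h_{T_k,\bm M_k}$.
The next arrival has epoch in $\dd u$, component $j$ and mark in $\dd\bm b$ with probability
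\begin{equation}\label{eq:rule}
    \ell_j(u)\exp\Big(-\int_{T_n}^u\|\bm\ell(v)\|\,\dd v\Big)\,\dd u\;\pp(\bm B_j\in\dd\bm b),\qquad u>T_n.
\end{equation}
With the remaining probability there is no further arrival.
\end{definition}

Rule~\eqref{eq:rule} is the usual meaning of the statement that $\bm\lambda(\cdot)$ is the conditional intensity; see \cite[Chapter~7]{DVJ03}.
It determines the law of the sequence.
We do not presuppose that bounded intervals contain finitely many arrivals; for the process of interest this will come out of the proof.
Since the exponential in \eqref{eq:rule} factorizes over adjacent intervals, the process can be \textit{restarted}: given the arrivals up to a time $r$, either fixed or equal to $T_1$, the later arrivals form a Hawkes process with input
\begin{equation}\label{eq:restart}
    \Big(\bm f+\sum_{k\geqslant 1:\,T_k\leqslant r}\bm h_{T_k,\bm M_k}\Big)\ind_{[r,\infty)}.
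\end{equation}

\begin{definition}\label{def:population}
The \textit{Markovian Hawkes process} starts at time $0$ and has constant input $\overline{\bm\lambda}$.
Each arrival in component $j$ brings in an individual who stays for an exponential time with rate $\mu_j$ (forever if $\mu_j=0$).
These times are independent of each other and of the marked arrivals.
The \textit{population} $Q_j(t)$ is the number of individuals in component $j$ at time $t$.
\end{definition}

In this case $\lambda_i(\cdot)$ reverts to $\overline\lambda_i$ at rate $\alpha_i$, and $\bm\lambda(\cdot)$ jumps by an independent copy of $\bm B_j$ at each arrival in component $j$, as in \cite{KLM25}.
Suppose that the history up to time $t_0$ is given, with $\bm Q(t_0)=\bm Q_0$ and $\bm\lambda(t_0)=\bm\lambda_0$.
By \eqref{eq:restart}, the later arrivals form a Hawkes process with input $\bm f^\circ$, where
\begin{equation}\label{eq:f0}
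    f^\circ_j(v):=\lambda_{j,0}\,e^{-\alpha_j(v-t_0)}+\overline\lambda_j\big(1-e^{-\alpha_j(v-t_0)}\big).
\end{equation}
By memorylessness, the individuals present at $t_0$ have independent exponential residual sojourn times.
We write $\ee_{t_0}$ for the expectation under this description, which makes sense for every $\bm Q_0\in\nn_0^d$ and $\bm\lambda_0\in\rr_+^d$.

\section{The Joint Transform}\label{sec:transform}

In this section we state the characterization of
\[
    \zeta_{t_0}(t,\bm s,\bm z):=\ee_{t_0}\Big[\prod_{j=1}^d z_j^{Q_j(t)}e^{-s_j\lambda_j(t)}\Big],
\]
where $0^0:=1$, and then the two results that lead to it.

\subsection{Characterization}

The next result is \cite[Theorem~1]{KLM25}, with the existence and uniqueness of the solution made explicit.
It is proven in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0\leqslant t_0<t$, $\bm s\in\rr_+^d$ and $\bm z\in[-1,1]^d$.
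The system
\begin{equation}\label{eq:ode}
    \frac{\dd\tilde s_j(u)}{\dd u}+\alpha_j\tilde s_j(u)+\big(1+(z_j-1)e^{-\mu_j(u-t_0)}\big)\beta_j(\tilde{\bm s}(u))-1=0,\qquad j\in[d],
\end{equation}
has exactly one solution $\tilde{\bm s}:[t_0,t]\to\rr_+^d$ with $\tilde{\bm s}(t_0)=\bm s$.
For all $\bm Q_0\in\nn_0^d$ and $\bm\lambda_0\in\rr_+^d$, the number of arrivals in $[t_0,t]$ is almost surely finite, and
\begin{equation}\label{eq:main}
    \zeta_{t_0}(t,\bm s,\bm z)=\prod_{j=1}^d\hat z_j(t_0)^{Q_{j,0}}\exp\Big(-\tilde s_j(t)\lambda_{j,0}-\overline\lambda_j\alpha_j\int_{t_0}^t\tilde s_j(u)\,\dd u\Big),
\end{equation}
where $\hat z_j(u):=1+(z_j-1)e^{-\mu_j(t-u)}$.
\end{theorem}

The transform at two time points, \cite[Theorem~2]{KLM25}, follows as it does in that paper.
Condition on the history up to $t$ and apply Theorem~\ref{thm:main} on $[t,t+\tau]$.
Up to a deterministic factor, what remains is $\zeta_0(t,\bm r+\tilde{\bm s}(t+\tau),\bm w)$, with $\bm w$ as below.
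As $\tilde{\bm s}(t+\tau)\in\rr_+^d$ and $\bm w\in[-1,1]^d$, the theorem applies again.

\begin{corollary}
Let Assumption~\ref{ass} hold, with $\bm Q(0)=\bm 0$ and $\bm\lambda(0)=\overline{\bm\lambda}$.
For $t,\tau>0$, $\bm r,\bm s\in\rr_+^d$ and $\bm y,\bm z\in[-1,1]^d$,
\begin{align*}
    &\ee\Big[\prod_{j=1}^d y_j^{Q_j(t)}e^{-r_j\lambda_j(t)}z_j^{Q_j(t+\tau)}e^{-s_j\lambda_j(t+\tau)}\Big]\\
    &\qquad=\prod_{j=1}^d\exp\Big(-\overline\lambda_j\tilde r_j(t)-\overline\lambda_j\alpha_j\int_0^t\tilde r_j(u)\,\dd u-\overline\lambda_j\alpha_j\int_t^{t+\tau}\tilde s_j(u)\,\dd u\Big).
\end{align*}
Here $\tilde{\bm s}$ solves \eqref{eq:ode} with $t_0=t$ and initial value $\bm s$.
The function $\tilde{\bm r}$ solves \eqref{eq:ode} with $t_0=0$, initial value $\bm r+\tilde{\bm s}(t+\tau)$, and $z_j$ replaced by $w_j:=y_j(1+(z_j-1)e^{-\mu_j\tau})$.
\end{corollary}

\subsection{Splitting the input}

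Fix $t_0,t,\bm s,\bm z$ as in Theorem~\ref{thm:main}.
For the Hawkes process with input $\bm f$, define
\[
    V(\bm f):=\ee[W],\qquad W:=e^{-\bm s^\top\bm\lambda(t)}\prod_{k\geqslant1:\,T_k\leqslant t}\hat z_{J_k}(T_k),
\]
with the convention that the \textit{weight} $W$ is zero if $[t_0,t]$ contains infinitely many arrivals.
Since $|\hat z_j|\leqslant1$ on $[t_0,t]$, we have $|V|\leqslant1$.
By \eqref{eq:rule} and Fubini's theorem, $V$ is measurable in any parameters on which the input depends jointly measurably.
We may therefore define, for $u\in[t_0,t]$,
\begin{equation}\label{eq:g}
    g_j(u):=\hat z_j(u)\,\ee\big[V(\bm h_{u,\bm B_j})\big]\in[-1,1].
\end{equation}
The following two results are also proven in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:product}
For all inputs $\bm f$ and $\bm f'$, we have $V(\bm f+\bm f')=V(\bm f)\,V(\bm f')$.
\end{lemma}

\begin{proposition}\label{prop:exp}
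For every input $\bm f$, we have $V(\bm f)=e^{-L(\bm f)}$, where
\[
    L(\bm f):=\bm s^\top\bm f(t)+\sum_{j=1}^d\int_{t_0}^tf_j(u)\big(1-g_j(u)\big)\,\dd u.
\]
\end{proposition}

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the joint transform of a Markovian Hawkes population, with intensity jumps of finite mean, from superposition and the law of the first arrival.
The proof also separates the roles of the modeling assumptions.
The exponential form of the transform comes from the linearity of \eqref{eq:intensity} alone: the proofs of Lemma~\ref{lem:product} and Proposition~\ref{prop:exp} are unchanged for bounded non-negative Borel decay functions and arbitrary Borel functions $\hat z_j$ with values in $[-1,1]$.
In that generality they lead to fixed-point equations of the kind studied in \cite{KSBM18,KLM21}.
Exponential decay and exponential sojourn times serve to summarize the past by $(\bm Q_0,\bm\lambda_0)$, and the former turns the fixed-point equation into the system \eqref{eq:ode}.
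For nonlinear Hawkes processes superposition fails in general, and the argument does not apply.

\appendix

\section{Proofs of Lemma~\ref{lem:product}, Proposition~\ref{prop:exp} and Theorem~\ref{thm:main}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Take independent Hawkes processes with inputs $\bm f$ and $\bm f'$, and merge their arrivals in order of time; ties have probability zero.
Condition on the first $n$ merged arrivals $(T_k,J_k,\bm M_k)$ and on the process that each came from.
Let $\bm\ell$ and $\bm\ell'$ be the intensities of the two processes computed from these arrivals.
Their next arrivals are then independent, and follow \eqref{eq:rule} from time $T_n$ on, with $\bm\ell$ and $\bm\ell'$ respectively.
The earlier of the two thus has law
\[
    \big(\ell_j(u)+\ell'_j(u)\big)\exp\Big(-\int_{T_n}^u\|\bm\ell(v)+\bm\ell'(v)\|\,\dd v\Big)\,\dd u\;\pp(\bm B_j\in\dd\bm b).
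\]
Now $\bm\ell+\bm\ell'=\bm f+\bm f'+\sum_{k=1}^n\bm h_{T_k,\bm M_k}$, whichever process each arrival came from.
So the merged sequence is a Hawkes process with input $\bm f+\bm f'$.
Its weight is the product of the two independent weights, also when there are infinitely many arrivals in $[t_0,t]$, as both sides then vanish.
Taking expectations gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Consider the input $\varepsilon\bm f$, with $\varepsilon>0$.
The event of no arrival in $[t_0,t]$ contributes $e^{-\varepsilon C}$ to $V(\varepsilon\bm f)$, where $C:=\bm s^\top\bm f(t)+\int_{t_0}^t\|\bm f(v)\|\,\dd v$.
If the first arrival is $(u,j,\bm b)$ with $u\leqslant t$, then by \eqref{eq:restart} and Lemma~\ref{lem:product} the conditional mean of the weight is
\[
    \hat z_j(u)\,V\big(\bm h_{u,\bm b}+\varepsilon\bm f\ind_{[u,\infty)}\big)=\hat z_j(u)\,V(\bm h_{u,\bm b})\,V\big(\varepsilon\bm f\ind_{[u,\infty)}\big).
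\]
Integrating against \eqref{eq:rule} with $n=0$, we obtain
\[
    V(\varepsilon\bm f)=e^{-\varepsilon C}+\varepsilon\sum_{j=1}^d\int_{t_0}^tf_j(u)\,g_j(u)\Big\{e^{-\varepsilon\int_{t_0}^u\|\bm f(v)\|\,\dd v}\,V\big(\varepsilon\bm f\ind_{[u,\infty)}\big)\Big\}\,\dd u.
\]
The factor in braces lies in $[-1,1]$, so $V(\varepsilon\bm f)\to1$ as $\varepsilon\downarrow0$.
This holds for every input, in particular for $\bm f\ind_{[u,\infty)}$, so the factor in braces tends to $1$ for each $u$.
Bounded convergence yields $V(\varepsilon\bm f)=1-\varepsilon L(\bm f)+o(\varepsilon)$.
By Lemma~\ref{lem:product}, as $m\to\infty$,
\[
    V(\bm f)=V(\bm f/m)^m=\big(1-L(\bm f)/m+o(1/m)\big)^m\longrightarrow e^{-L(\bm f)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:exp} first to $\bm h_{u,\bm b}$ and then to $\bm f^\circ$.

For $u\in[t_0,t]$, the definition of $L$ gives $L(\bm h_{u,\bm b})=\bm b^\top\bm a(u)$, where
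\begin{equation}\label{eq:a}
    a_j(u):=s_j\,e^{-\alpha_j(t-u)}+\int_u^te^{-\alpha_j(v-u)}\big(1-g_j(v)\big)\,\dd v.
\end{equation}
As $|g_j|\leqslant1$, the function $a_j$ is non-negative and continuous.
By Proposition~\ref{prop:exp}, Eqn.~\eqref{eq:g} reads $g_j(u)=\hat z_j(u)\,\beta_j(\bm a(u))$.
Hence $g_j$ is continuous, and we may differentiate \eqref{eq:a}:
\begin{equation}\label{eq:aprime}
    \frac{\dd a_j(u)}{\dd u}=\alpha_ja_j(u)+g_j(u)-1,\qquad a_j(t)=s_j.
\end{equation}
Thus $\tilde{\bm s}(u):=\bm a(t_0+t-u)$ is an $\rr_+^d$-valued solution of \eqref{eq:ode} with $\tilde{\bm s}(t_0)=\bm s$.
It is the only one by Gr\"onwall's inequality, since $|\beta_j(\bm x)-\beta_j(\bm y)|\leqslant\sum_i\ee[B_{ij}]\,|x_i-y_i|$ on $\rr_+^d$.

Next, \eqref{eq:f0} gives $\dd f^\circ_j/\dd u=\alpha_j(\overline\lambda_j-f^\circ_j)$.
Together with \eqref{eq:aprime}, this yields
\[
    \frac{\dd}{\dd u}\big(a_jf^\circ_j\big)+f^\circ_j\,(1-g_j)=\overline\lambda_j\alpha_j\,a_j.
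\]
Integrate over $[t_0,t]$ and sum over $j$.
The left-hand side becomes $L(\bm f^\circ)-\bm a(t_0)^\top\bm\lambda_0$, so
\begin{equation}\label{eq:Vf0}
    V(\bm f^\circ)=e^{-L(\bm f^\circ)}=\prod_{j=1}^d\exp\Big(-\tilde s_j(t)\lambda_{j,0}-\overline\lambda_j\alpha_j\int_{t_0}^t\tilde s_j(u)\,\dd u\Big).
\end{equation}
In the special case $\bm s=\bm0$ and $\bm z=(1,\dots,1)$, the number $V(\bm f^\circ)$ is the probability of finitely many arrivals in $[t_0,t]$, and the solution of \eqref{eq:ode} is $\tilde{\bm s}\equiv\bm0$.
This probability is therefore $1$.

Finally, condition on the marked arrivals.
An individual who enters component $j$ at time $u$, or is there at time $u=t_0$, is still present at time $t$ with probability $e^{-\mu_j(t-u)}$, independently of the others.
It thus contributes a factor $\hat z_j(u)$ to the conditional mean of $\prod_iz_i^{Q_i(t)}$.
It follows that $\zeta_{t_0}(t,\bm s,\bm z)=V(\bm f^\circ)\prod_j\hat z_j(t_0)^{Q_{j,0}}$, which by \eqref{eq:Vf0} is \eqref{eq:main}.
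\end{proof}

\end{document}
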